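\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{On the identifiability of Dirichlet mixtures\\ with few components: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nguyen and Gupta proved that a nontrivial linear relation among Dirichlet
densities with $J$ parameters has at least $J$ coefficients of one sign, and
hence that Dirichlet mixtures with fewer than $J$ atoms are identifiable. We
give a short proof, which consists of a dimension count and one limit along a
curve in the simplex. It yields a stronger conclusion: for some parameter in the
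relation, the vectors joining it to the parameters of opposite sign span
$\mathbb{R}^{J}$. From this we also recover their two other identifiability
theorems, with the fixed-total slice replaced by any affine hyperplane and the
box condition imposed on a single coordinate.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Finite mixtures of Dirichlet distributions are a standard tool for clustering
vectors of proportions; see, e.g., \citet{Bouguila2004} and \citet{Pal2022}. The
fitted components can be interpreted only if the mixture density determines
them, and this property is closely tied to linear independence of the component
densities \citep{Teicher1963,Yakowitz1968}. \citet{NG2026} showed that it fails
for unrestricted Dirichlet mixtures on $J$ parts, but holds when there are fewer
than $J$ components. The latter theorem has since been invoked in work on
contaminated mixtures \citep{Pillay2026}. Our purpose is to give it a short
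elementary proof.

We adopt the notation of \citet{NG2026}. For $J\ge2$, the open simplex
$\Delta_{J-1}^{\circ}$ consists of the points of $\mathbb{R}_{>0}^{J}$ whose
coordinates sum to $1$, and it carries $(J-1)$-dimensional Lebesgue measure. The
Dirichlet density with parameter $\alpha\in\mathbb{R}_{>0}^{J}$ is
\[
f_{\alpha}(x)=C(\alpha)\prod_{j=1}^{J}x_{j}^{\alpha_{j}-1},\qquad
C(\alpha)=\frac{\Gamma(\alpha_{+})}{\prod_{j=1}^{J}\Gamma(\alpha_{j})},\qquad
\alpha_{+}=\sum_{j=1}^{J}\alpha_{j}.
\]
By a mixing measure we mean a finitely supported probability measure $G$ on
$\mathbb{R}_{>0}^{J}$, and we put $m_{G}=\int f_{\alpha}\,dG(\alpha)$. Let
$\mathcal{F}$ be the class of all these mixtures, $\mathcal{F}(\Theta)$ the class
of those with atoms in $\Theta$, and $\mathcal{F}_{K}$ the class of those with at
most $K$ atoms.

\begin{defn}
A class of mixtures is \emph{identifiable} if any two mixing measures $G,G'$
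allowed in the class, with $m_{G}=m_{G'}$ almost everywhere, are equal. A
\emph{nontrivial relation} is an identity
\begin{equation}
\sum_{i=1}^{M}c_{i}f_{\alpha^{(i)}}(x)=0\qquad\text{for all }x\in\Delta_{J-1}^{\circ},
\label{eq:relation}
\end{equation}
where $M\ge1$, the $\alpha^{(i)}\in\mathbb{R}_{>0}^{J}$ are distinct, and the
$c_{i}$ are nonzero reals. Its sign sets are $I_{+}=\{i:c_{i}>0\}$ and
$I_{-}=\{i:c_{i}<0\}$.
\end{defn}

If $G\ne G'$ and $m_{G}=m_{G'}$ almost everywhere, then the two densities agree
everywhere by continuity. The nonzero point masses of $G-G'$ are therefore the
coefficients of a nontrivial relation. Such relations do exist. Since
$x_{j}f_{\alpha}(x)=(\alpha_{j}/\alpha_{+})f_{\alpha+e_{j}}(x)$, where $e_{j}$ is
the $j$th unit vector, summing over $j$ gives the shift identity
\begin{equation}
f_{\alpha}=\sum_{j=1}^{J}\frac{\alpha_{j}}{\alpha_{+}}f_{\alpha+e_{j}}
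\label{eq:shift}
\end{equation}
of \citet[Thm.~2]{NG2026}. Thus $\mathcal{F}_{J}$ is not identifiable.
Non-identifiability of beta mixtures goes back to \citet{Ahmad1982}.

The main result of \citet[Lem.~18 and Thm.~19]{NG2026} is that every nontrivial
relation satisfies
\[
\max(|I_{+}|,|I_{-}|)\ge J,
\]
so that $\mathcal{F}_{J-1}$ is identifiable. They also prove, in their
Theorems~7 and~12, that the parameter sets
\[
\Theta_{A}=\{\alpha\in\mathbb{R}_{>0}^{J}:\alpha_{+}=A\},\qquad
\Theta_{\mathrm{FD}}=(0,1)^{J-1}\times(0,\infty)
\]
give identifiable classes. We prove all three results from first principles.

The original proof of the sign bound, which is the only one we know of, expands
the densities in multivariate generalized power series. After establishing
uniqueness of the coefficients, it uses two rounds of analytic continuation to
split \eqref{eq:relation} into congruence classes modulo $\mathbb{Z}^{J}$. Each
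class gives a polynomial identity, whose signs are counted by means of degree
elevation and the theorem on $\Theta_{A}$. The proof below needs none of these
steps. It shows that, if each sign occurred fewer than $J$ times, then along a
suitable curve one term of \eqref{eq:relation} would outweigh all the terms of
the opposite sign.

Several ingredients are familiar. Dividing by a dominant component and passing to
a limit is the method of \citet{Teicher1963}. Finding dominant terms along curves
$(t^{u_{1}},\dots,t^{u_{J}})$ is standard in the study of Newton polytopes; see,
e.g., \citet{Feliu2022}. The idea of fixing an extremal exponent and counting the
terms of opposite sign appears, for integer exponents, in
\citet[Lem.~17]{NG2026}, and related counting problems for polynomials constant
on a hyperplane arise in CR geometry \citep{Lebl2011}. What we add is the choice
of $u$. A dimension count lets us move $u$ to the boundary of the positive
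orthant without disturbing the required inequalities, and there the normalization
of the curve onto the simplex costs only a bounded factor.

Section~\ref{sec:main} contains the whole proof of the main theorem.
Section~\ref{sec:restrictions} derives the results on restricted parameter sets
from the same lemma, and Section~\ref{sec:implications} treats some related
classes.

\section{Identifiability of $\mathcal{F}_{J-1}$}
\label{sec:main}

We prove the sign bound in the following stronger form.

\begin{lem}
\label{lem:span}
Every nontrivial relation \eqref{eq:relation} has an index $k$ such that the
vectors $\alpha^{(i)}-\alpha^{(k)}$ with $c_{i}c_{k}<0$ span $\mathbb{R}^{J}$. In
particular, $\max(|I_{+}|,|I_{-}|)\ge J$.
\end{lem}

\begin{proof}
By avoiding finitely many hyperplanes, choose $w\in\mathbb{R}_{>0}^{J}$ such that
the numbers $\langle\alpha^{(i)},w\rangle$ are distinct, and let $k$ index the
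smallest. Negating the relation if necessary, we may assume that $c_{k}>0$.

Suppose that some $v\ne0$ is orthogonal to $\alpha^{(i)}-\alpha^{(k)}$ for every
$i\in I_{-}$. The positive orthant contains no line, so the line $w+\mathbb{R}v$
meets its boundary, at a point $u$ with $\min_{j}u_{j}=0$. By the choice of $v$
and $k$,
\[
\langle\alpha^{(i)}-\alpha^{(k)},u\rangle
=\langle\alpha^{(i)}-\alpha^{(k)},w\rangle>0,\qquad i\in I_{-}.
\]
For $0<t<1$, define $x(t)\in\Delta_{J-1}^{\circ}$ by
\[
x_{j}(t)=\frac{t^{u_{j}}}{S(t)},\qquad S(t)=\sum_{j=1}^{J}t^{u_{j}}.
\]
Since $\min_{j}u_{j}=0$, we have $1\le S(t)\le J$. Evaluate \eqref{eq:relation}
at $x(t)$, drop the positive terms other than the $k$th, and divide by
$f_{\alpha^{(k)}}(x(t))$. This gives
\[
0<c_{k}\le\sum_{i\in I_{-}}|c_{i}|\,\frac{C(\alpha^{(i)})}{C(\alpha^{(k)})}\,
S(t)^{\alpha_{+}^{(k)}-\alpha_{+}^{(i)}}\,
t^{\langle\alpha^{(i)}-\alpha^{(k)},u\rangle}.
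\]
The right-hand side tends to $0$ as $t\downarrow0$, a contradiction. Hence no
such $v$ exists, and the vectors span $\mathbb{R}^{J}$.
\end{proof}

The theorem follows by counting atoms.

\begin{thm}[\citealp{NG2026}]
\label{thm:main}
The class $\mathcal{F}_{K}$ is identifiable for every $K<J$.
\end{thm}

\begin{proof}
Suppose that $G\ne G'$ have at most $K$ atoms each and that $m_{G}=m_{G'}$ almost
everywhere. In the nontrivial relation given by $G-G'$, positive coefficients
occur only at atoms of $G$, and negative ones only at atoms of $G'$. Thus
$\max(|I_{+}|,|I_{-}|)\le K<J$, contrary to Lemma~\ref{lem:span}.
\end{proof}

\begin{rem}
Both statements are sharp by \eqref{eq:shift}. In that relation
$\alpha^{(k)}=\alpha$, and the spanning vectors are exactly $e_{1},\dots,e_{J}$.
\end{rem}

\section{Identifiable restrictions of $\mathcal{F}$}
\label{sec:restrictions}

Here the number of atoms is arbitrary. Linear independence of
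$\{f_{\alpha}:\alpha\in\Theta\}$ means that no nontrivial relation has all its
parameters in $\Theta$. By the observation in Section~\ref{sec:intro}, it implies
that $\mathcal{F}(\Theta)$ is identifiable.

\subsection{Hyperplanes and the class $\mathcal{F}(\Theta_{A})$}

The only property of $\Theta_{A}$ that we need is that it lies in a hyperplane.

\begin{thm}
\label{thm:hyperplane}
If $\Theta\subseteq\mathbb{R}_{>0}^{J}$ lies in an affine hyperplane, then
$\{f_{\alpha}:\alpha\in\Theta\}$ is linearly independent. In particular,
$\mathcal{F}(\Theta_{A})$ is identifiable for each $A>0$.
\end{thm}

\begin{proof}
Differences of points of $\Theta$ do not span $\mathbb{R}^{J}$, so
Lemma~\ref{lem:span} excludes a nontrivial relation.
\end{proof}

\subsection{Slabs and the class $\mathcal{F}(\Theta_{\mathrm{FD}})$}

For this class we borrow from \citet{NG2026} the idea of separating exponents
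modulo the integers. Theorem~\ref{thm:hyperplane} allows us to do so in just one
variable. A similar condition on integer differences appears in
\citet[Cor.~3.4]{Shi2026}, for the shape parameter of multivariate logistic
mixtures.

\begin{thm}
\label{thm:slab}
If no two points of $\Theta\subseteq\mathbb{R}_{>0}^{J}$ have first coordinates
that differ by a nonzero integer, then $\{f_{\alpha}:\alpha\in\Theta\}$ is
linearly independent. In particular, $\mathcal{F}(\Theta)$ is identifiable for
$\Theta=(0,1]\times(0,\infty)^{J-1}$, and hence for $\Theta=\Theta_{\mathrm{FD}}$.
\end{thm}

\begin{proof}
Suppose that \eqref{eq:relation} is a nontrivial relation with parameters in
$\Theta$. Write it as $\sum_{a}H_{a}=0$, where $a$ runs over the first
coordinates that occur and $H_{a}$ collects the terms with $\alpha_{1}^{(i)}=a$.
Fix $z\in\mathbb{R}_{>0}^{J-1}$ with coordinate sum $1$. Then
\[
H_{a}\bigl(t,(1-t)z\bigr)=t^{a-1}g_{a}(t),\qquad 0<t<1,
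\]
where $g_{a}$ is a linear combination of real powers of $1-t$, and so is given by
a power series on $|t|<1$. If $g_{a}$ is not identically zero, then
$t^{a-1}g_{a}(t)\sim b_{a}t^{a-1+n_{a}}$ as $t\downarrow0$, for some $b_{a}\ne0$
and some integer $n_{a}\ge0$. By hypothesis, the exponents $a-1+n_{a}$ are
distinct, so the term with the least exponent could not be cancelled. Hence every
$g_{a}$ vanishes identically.

As $z$ was arbitrary, each $H_{a}$ vanishes on $\Delta_{J-1}^{\circ}$. This is a
nontrivial relation with parameters in the hyperplane $\alpha_{1}=a$, contrary to
Theorem~\ref{thm:hyperplane}.
\end{proof}

\begin{rem}
By symmetry, any coordinate may take the place of the first.
Theorem~\ref{thm:slab} therefore also covers all the boxes in
\citet[Rem.~13]{NG2026}.
\end{rem}

\section{Implications}
\label{sec:implications}

The spanning conclusion of Lemma~\ref{lem:span} lets us replace the number of
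atoms in Theorem~\ref{thm:main} by the dimension of their affine hull. The hull
need not be known in advance.

\begin{prop}
\label{prop:affine}
Suppose that each of the mixing measures $G$ and $G'$ is supported on an affine
subspace of dimension at most $J-2$, the two subspaces being possibly different.
If $m_{G}=m_{G'}$ almost everywhere, then $G=G'$.
\end{prop}

\begin{proof}
Otherwise, apply Lemma~\ref{lem:span} to the relation given by $G-G'$. It
provides $J$ parameters $\alpha^{(i)}$, with coefficients of one sign, for which
the vectors $\alpha^{(i)}-\alpha^{(k)}$ are linearly independent. These $J$
parameters are affinely independent, and they are all atoms of $G$ or all atoms
of $G'$. This contradicts the bound on the dimension.
\end{proof}

Inverted Dirichlet laws are the images of Dirichlet laws under the bijection
$x\mapsto(x_{1}/x_{J},\dots,x_{J-1}/x_{J})$. As in \citet[Rem.~14]{NG2026}, all
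the results above therefore hold for inverted Dirichlet mixtures as well.

\begin{rem}
\citet[Sec.~5]{NG2026} ask whether Theorem~\ref{thm:main} has analogues for the
generalized Dirichlet, Beta-Liouville, and inverted Beta-Liouville families. On
the full parameter spaces, identifiability already fails with two atoms. In the
parametrizations given there, each density depends on one pair $(a,b)$ of its
parameters, the others being fixed, as
\[
p_{a,b}=\frac{\Gamma(a+b)}{\Gamma(a)\Gamma(b)}\,T^{a}(1-T)^{b}\,h,
\]
where the functions $T$ and $h$ do not involve $(a,b)$. In the first family the
pair is $(a_{1},b_{1})$ and $T=x_{1}$. In the second $T=1-x_{J}$, and in the
third $T=\sum_{j}y_{j}/(\lambda+\sum_{j}y_{j})$. In each case, multiplying by
$T+(1-T)=1$ gives
\[
p_{a,b}=\frac{a}{a+b}\,p_{a+1,b}+\frac{b}{a+b}\,p_{a,b+1}.
\]
Any analogue that allows two or more atoms must therefore restrict the parameters.
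\end{rem}

\end{document}
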